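# Class Frequencies Determine the Softmax Hessian, and Why One Step-Size per Class Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed class imbalance slows down gradient descent, but it is not known whether imbalance is the only difficulty created by a large number of classes. We show that it is, for softmax regression on well-connected inputs. These include Gaussian and uniform inputs, and noisy Lipschitz features of Gaussian inputs. At every value of the parameters, the full Hessian is spectrally equivalent to that of a quadratic weighted by the predicted class frequencies. The distortion is polynomial in the scale $R$ of the logits, and does not depend on the number of classes, their frequencies, the dimension or the labels. On Gaussian inputs, the worst curvature relative to the frequencies is of order $R^{-3}$, as it is with two balanced classes. Under Zipf's law with $c$ classes, the condition number is therefore $c$, up to a polynomial in $R$, on every such problem. A first-order method with one step-size per class removes this dependence. On Gaussian inputs it reaches relative error $\varepsilon$ in $O((1+R)^3\log(1/\varepsilon))$ steps. An Adam-like normalized update also converges at a rate independent of $c$, including with minibatches, down to a noise floor.

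## 1 Introduction

Kunstner et al. (2024) traced much of the gap between Adam and gradient descent (GD) on language models to the frequencies $\pi_1,\dots,\pi_c$ of the tokens. Their explanation is built on the quadratic $\sum_k\pi_k\|w_k\|^2$, where rescaling each class removes all the difficulty. They note that the softmax loss is not of this form. Their link between the two covers the diagonal blocks of the Hessian, in the limit $c\to\infty$, and assumes that the model already assigns samples to their classes.

The diagonal blocks do not settle the question. The off-diagonal blocks are small one at a time, but those in a row sum to exactly minus the diagonal block. The Hessian is a graph Laplacian with matrix weights, and a Laplacian can have tiny eigenvalues whatever its diagonal. The coupling between classes could thus be a second obstacle, which no per-class step-size would fix.

Later work gives precise rates on simplified models, including the bigram model with square loss (Kunstner and Bach, 2025), the softmax unigram model (Yadav et al., 2025) and the softmax bigram model (Benhaim et al., 2026). Their inputs are constant or one-hot, and Benhaim et al. ask what happens when the width is smaller than the vocabulary. For dense inputs, Dong et al. (2025) compare the Frobenius norms of the Hessian blocks at random initialization. General lower bounds on the curvature go through the smallest predicted probability, which is exponentially small in the logits, or have constants that depend on the number of classes (e.g., Tan and Bellec, 2023). Sharp polynomial bounds are known for two classes (Ostrovskii and Bach, 2021; Chardon et al., 2024).

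### 1.1 Contributions

We ask: *once the class frequencies are accounted for, is a problem with many classes any harder than a problem with two?*

**The weighted quadratic describes the full Hessian, everywhere (Section 2).** We prove a two-sided spectral bound with no limit in $c$ and no assumption on the predictions. To our knowledge, it is the first lower bound on the multiclass Hessian that is polynomial in the logit scale and depends on the classes only through their frequencies.

**The bound is sharp, and a connectivity assumption is necessary.** On Gaussian inputs, the bound on the weights is attained, up to a constant, by two balanced classes. If the inputs have a bottleneck, some softmax model inherits it.

**One step-size per class gives linear convergence at a rate independent of the classes (Section 3).** The result is global, in discrete time, and holds for arbitrary labels. We prove it for a rescaled gradient method and for a normalized update with minibatches.

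Our results concern a linear softmax layer on fixed features. The normalized update is a relative of Adam, and we do not prove a rate for Adam itself.

## 2 The Hessian of softmax regression

### 2.1 Setting

Let $(x,y)$ be random, with input $x\in\mathbb R^d$ of law $\mu$ and label $y\in[c]$. Write $\pi_k=\mathbb P(y=k)>0$ and $\bar x^k=\mathbb E[x\mid y=k]$. We make no assumption on how $y$ depends on $x$. Class $k$ has parameters $\theta_k=(b_k,w_k)$, the matrix $W$ has rows $w_k$, and $\tilde x=(1,x)$. The model and its loss are
$$
\Phi(x)=\log\sum_k e^{\theta_k\cdot\tilde x},\qquad p_k(x)=e^{\theta_k\cdot\tilde x-\Phi(x)},\qquad \mathcal L(\theta)=-\mathbb E\log p_y(x).
$$
The *predicted frequency* of class $k$ is $q_k=\mathbb E\,p_k(x)$. The inputs that the model assigns to this class have law $\nu_k=p_k\mu/q_k$, with mean $m_k$. The gradient is
$$
\partial_{b_k}\mathcal L=q_k-\pi_k,\qquad \nabla_{w_k}\mathcal L=q_km_k-\pi_k\bar x^k. \tag{1}
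$$
For a direction $\delta$ with blocks $\delta_k=(a_k,u_k)$, write $H[\delta]=\delta^\top\nabla^2\mathcal L(\theta)\,\delta$. Adding the same vector to all blocks does not change the model. The quadratic to compare with is therefore
$$
\operatorname{Var}_q(\delta)=\min_z\sum_kq_k\|\delta_k-z\|^2=\delta^\top\big((\operatorname{Diag}(q)-qq^\top)\otimes I\big)\delta .
$$
Throughout, $C$ is a universal constant that may change from line to line.

**Assumption 1 (well-connected inputs).** The law $\mu$ has mean zero and satisfies the log-Sobolev inequality $\mathrm{KL}(\nu\|\mu)\le\frac12\mathbb E_\nu\|\nabla\log\frac{d\nu}{d\mu}\|^2$. In addition, for some $\beta\ge1$, either

- **(a)** $\mu$ has density $e^{-V}$, with $V\in C^2(\mathbb R^d)$ and $\nabla^2V\preceq\beta I$, or
- **(b)** $\mu$ is log-concave, with covariance $\succeq I/\beta$.

The standard Gaussian satisfies (a) with $\beta=1$. The uniform distribution on the unit cube, used in the linear experiment of Kunstner et al. (2024), satisfies (b) with $\beta=12$ after centering. Log-concavity is not required. If $z,z'$ are independent standard Gaussians and $F$ is a network with $\operatorname{Lip}(F)^2+\sigma^2\le1$, the centered features $F(z)+\sigma z'$ satisfy (a) with $\beta=\sigma^{-2}$.

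### 2.2 The Hessian is a weighted quadratic

For a radius $R>0$, set $\kappa=\gamma\tau$, where
$$
\gamma=\begin{cases}1+2R&\text{if $\mu$ is log-concave,}\\1+R^2&\text{otherwise,}\end{cases}
\qquad
\tau=\begin{cases}\beta+2R^2&\text{under (a),}\\C\beta(1+R)^4&\text{under (b).}\end{cases}
$$
In all cases $\kappa\ge\tau\ge1+2R^2$. Let $K_-=(2+16R^2)\kappa$, $K_+=(1+2R)^2$ and $K=K_-K_+$.

**Theorem 2.** *Suppose Assumption 1 holds. For any number of classes, any biases, any weights with $\max_k\|w_k\|\le R$ and any direction $\delta=(a,u)$,*
$$
\frac1{K_-}\operatorname{Var}_q(\delta)\le H[\delta]\le K_+\operatorname{Var}_q(\delta),
\qquad\text{and}\qquad
H[\delta]\ge\frac1\kappa\operatorname{Var}_q(u). \tag{2}
$$
*For standard Gaussian inputs, $\kappa=(1+2R)(1+2R^2)$. The order $R^3$ cannot be improved, even with two balanced classes.*

By a change of variables, the theorem covers Gaussian inputs with any mean and nonsingular covariance. The Hessian is then equivalent to $(\operatorname{Diag}(q)-qq^\top)\otimes\mathbb E[\tilde x\tilde x^\top]$, and $R$ bounds the standard deviation of each logit. This gives a guarantee for a Kronecker approximation of the kind used by Martens and Grosse (2015).

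The polynomial dependence on $R$ is essential. The mutual information between the input and a label drawn from the model is at most $2R^2$ (Lemma 8). A model that explains a constant fraction of the entropy of Zipf's law thus has $R^2\gtrsim\log c$, and a factor $e^{R^2}$ would already be a power of $c$. Theorem 2 loses only logarithmic factors whenever $R$ is polylogarithmic in $c$.

*Proof idea.* Let $A_{jk}=\mathbb E[p_jp_k]$ measure how often the model confuses classes $j$ and $k$. Let $\nu_{jk}=p_jp_k\mu/A_{jk}$ be the law of the inputs on which it does. Then
$$
H[\delta]=\mathbb E\operatorname{Var}_{k\sim p(x)}(\delta_k\cdot\tilde x)=\frac12\sum_{j,k}A_{jk}\,\mathbb E_{\nu_{jk}}\big((\delta_j-\delta_k)\cdot\tilde x\big)^2. \tag{3}
$$
We never bound an individual $A_{jk}$ from below, as it may be exponentially small. We first show that each $\nu_{jk}$ has covariance at least $I/\tau$, however small $A_{jk}$ is. This reduces (3) to the scalar Laplacian of the graph with weights $A_{jk}$. We then show that this graph has spectral gap at least $1/\gamma$, because a bottleneck between classes would be a bottleneck between inputs. The full proof is in Appendix B. ∎

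When only the biases move, $\mathcal L$ is the semi-dual of an entropic transport problem. Its curvature was bounded for compactly supported inputs by Delalande (2022) and Chizat et al. (2024), and Letrouit and Manole (2026) prove a related inequality without regularization. Our spectral gap is an estimate of this type. The main new step is the reduction of the full Hessian to it.

### 2.3 Consequences for the spectrum and for preconditioning

Let $H_{\rm diag}$ be the block-diagonal part of the Hessian. By condition number we mean the ratio of the largest to the smallest non-zero eigenvalue.

**Corollary 3.** *In the setting of Theorem 2, sort the classes so that $q_1\ge\dots\ge q_c$.*

1. *The Hessian has $d+1$ zero eigenvalues. The others, in decreasing order, form $c-1$ groups of size $d+1$, and the $k$th group lies in $[q_{k+1}/K_-,\,K_+q_k]$.*
2. *If $\sum_kq_k\delta_k=0$, then $H_{\rm diag}[\delta]/K\le H[\delta]\le2H_{\rm diag}[\delta]$.*
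3. *Suppose $\nabla\mathcal L(\theta)=0$, $\pi_k\propto1/k$ and $c\ge3$. With step-sizes proportional to $\pi_k^{-\alpha}$, for $\alpha\in[0,1]$, the preconditioned Hessian has condition number between $(c/3)^{1-\alpha}/K$ and $Kc^{1-\alpha}$.*

At a minimizer $q=\pi$, so the spectrum of the Hessian follows the law of the class frequencies. For GD ($\alpha=0$), no step-size gives a local contraction factor below $1-6K/c$. This holds on every problem covered by the corollary.

The case $\alpha=1/2$ describes Adam's preconditioner when noise dominates. Suppose the labels follow the model at $\theta$. The expected squared minibatch gradient is then the diagonal of the Hessian divided by the batch size. Dividing by its square root leaves a condition number of $\sqrt c$, up to a polynomial in $R$ and $\beta$.

The theorem also gives a global form of the correlation between gradient and Hessian seen by Kunstner et al. (2024). By (1), the curvature of block $k$ is governed by $q_k=\pi_k+\partial_{b_k}\mathcal L$. The bias gradient is of order $q_k$ when $q_k\ge2\pi_k$, and is much larger in magnitude when $q_k\ll\pi_k$. This is consistent with their finding that the correlation can fail away from the training path.

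The same description holds on a finite sample with enough data per class.

**Proposition 4.** *Fix $\theta$ as in Theorem 2 and $\epsilon\in(0,1/2]$. Let $\hat H$ be the Hessian of the average loss on $n$ independent samples. If $n\min_kq_k\ge CK_-(d+\log\frac n\epsilon)\log\frac n\epsilon$, then $\frac12H\preceq\hat H\preceq2H$ with probability at least $1-\epsilon$.*

### 2.4 Connectivity cannot be dropped

The Poincaré constant $C_P$ of $\mu$ is the smallest number such that $\operatorname{Var}_\mu f\le C_P\,\mathbb E\|\nabla f\|^2$ for all smooth $f$. Assumption 1 gives $C_P\le1$. The next result is a converse.

**Proposition 5.** *Let $\mu$ have a smooth density $e^{-V}$ on $[-1,1]^d$, with $\nabla^2V\succeq-\ell I$ for an integer $\ell\ge0$. There is a softmax model with $\max_k\|w_k\|\le3(\ell+1)\sqrt d$ and a direction $\delta$ such that $\operatorname{Var}_q(\delta)=1$ and $H[\delta]\le1/C_P$.*

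For a double well in one dimension, $C_P$ is exponential in $\ell$. The distortion is then exponential in $R$.

## 3 Optimization with one step-size per class

Theorem 2 suggests dividing the gradient of each class by its frequency. It does not directly give a global rate, because the ratios $q_k/\pi_k$ can be far from $1$ during training. We now control this effect.

We minimize $\mathcal L$ over all biases and over weights in
$$
\mathcal W=\Big\{W:\ \textstyle\sum_k\pi_kw_k=0,\ \ \|w_k\|\le R\text{ for all }k\Big\}.
$$
Any model with rows of norm at most $R/2$ is equivalent to one in this set. Let $\theta^*$ be a minimizer, and let $\Delta_t=\mathcal L(\theta^{(t)})-\mathcal L(\theta^*)$ be the error after $t$ steps.

### 3.1 Rescaling by the class frequencies

Set $S=(1+4R)^2$. Let $s=1$ if $\mu$ has a density $e^{-V}$ with $\nabla^2V\succeq I$, and $s=S$ otherwise. Consider the update
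$$
W^+=\operatorname{Proj}_{\mathcal W}\Big[\Big(w_k+\frac{\bar x^k-m_k}{s}\Big)_k\Big],\qquad
b_k^+=b_k+\log\frac{\pi_k}{q_k}-u_k\cdot m_k-\frac s2\|u_k\|^2, \tag{4}
$$
where $u=W^+-W$ and the projection is in the norm $\|u\|_\pi^2=\sum_k\pi_k\|u_k\|^2$. The projection subtracts a common vector from the rows and clips their norms, without using the data.

Given the class statistics $\pi_k$ and $\bar x^k$, one gradient provides $q_k$ and $m_k$. When $q=\pi$, the weights take a gradient step of size $1/(s\pi_k)$. The bias update is an iterative scaling step (Darroch and Ratcliff, 1972), corrected for the motion of the weights.

**Theorem 6.** *Suppose Assumption 1 holds. For any labels, any initial biases and any initial weights in $\mathcal W$, the iterates of (4) satisfy*
$$
\Delta_t\le\Big(1-\frac1{55\,s\kappa}\Big)^t\Delta_0,\qquad\sum_k\pi_k\|w_k^{(t)}-w_k^*\|^2\le2\kappa\Delta_t .
$$
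*On standard Gaussian inputs, $\Delta_t\le\varepsilon\Delta_0$ after $O((1+R)^3\log(1/\varepsilon))$ steps.*

The rate does not involve $c$, $d$ or $\pi$. Starting from zero gives $\Delta_0\le\log c$, so the time needed to fit the weights of a rare class grows only logarithmically in $1/\pi_k$.

*Proof idea.* A step gains $\mathrm{KL}(\pi\|q)$ from the biases, plus the usual quadratic gain from the weights. By Theorem 2, the loss minimized over the biases is strongly convex in $\|\cdot\|_\pi$. The log-Sobolev inequality charges the error caused by $q\ne\pi$ to $\mathrm{KL}(\pi\|q)$, so the two gains together cover a fixed fraction of $\Delta_t$. See Appendix C. ∎

### 3.2 Normalized updates and minibatches

Let $\hat g$ be the gradient on a fresh minibatch of $B$ independent samples. Write $\hat g_k$ for its $k$th block and $\hat g_{k,0}$ for the bias coordinate of that block. Consider the step
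$$
\theta_k-\eta\,\frac{\hat g_k}{\hat\omega_k},\qquad\hat\omega_k=|\hat g_{k,0}|+\pi_k,\qquad\eta=\frac1{16S}. \tag{5}
$$
This is a variant of Adam without moving averages, where the class frequency replaces the damping constant. It uses one denominator per class, as Adam-mini does (Zhang et al., 2025). Frequency-dependent step-sizes were also used for embeddings by Li et al. (2022).

We keep the iterates in
$$
\Theta=\Big\{\theta:\ W\in\mathcal W,\ \ \textstyle\sum_k\pi_k(b_k-\log\pi_k)=0,\ \ |b_k-\log\pi_k|\le2R^2\text{ for all }k\Big\},
$$
which contains a minimizer $\theta^*$. The next iterate is the projection of (5), in the norm with weights $\hat\omega_k$, onto the points of $\Theta$ whose blocks are within distance $r=1/(2\sqrt S)$ of the current ones.

**Theorem 7.** *Suppose Assumption 1 holds. There is $T\le C(1+R)^6\kappa$ such that, for any labels, any batch size and any $\theta^{(0)}\in\Theta$,*
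$$
\mathbb E\,\Delta_t\le\Big(1-\frac1T\Big)^t\Delta_0+CT\,\frac{c\,\big(d+R^2+\log(1/\min_k\pi_k)\big)}{B}.
$$
*With exact gradients, the second term is absent.*

The proof is in Appendix D. The contraction factor is again independent of the classes. Up to a polynomial in $R$ and $\beta$ and a logarithm, the noise term is the number of parameters divided by the batch size.

## 4 Discussion and limitations

**Assumption on the inputs.** Learned features need not be well connected. Proposition 5 shows that clusters can then create a difficulty unrelated to the frequencies. We also keep the features fixed, so we do not capture difficulties that come from depth.

**Population and training loss.** Our results cover the population loss, one-pass training, and the empirical Hessian at a fixed point. They do not cover the overparameterized regime in which the model memorizes the data.

**Dependence on the logit scale.** We prove sharpness only for the Gaussian value of $\kappa$. The other exponents are not optimized. Both algorithms enforce the bound on the weights by a projection, and we do not know whether it can be removed.

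## 5 Conclusion

On well-connected inputs, the class frequencies determine the Hessian of softmax regression up to a polynomial in the logit scale. The coupling between classes adds no difficulty that grows with their number. Heavy-tailed imbalance therefore accounts for the ill-conditioning of a large output layer, and one step-size per class is enough to remove it.

---

# Supplementary Material

## A Standard inequalities

Expectations of functions of $x$ are under $\mu$ unless indicated. The log-Sobolev inequality has the following consequences for Lipschitz $f$.

- **(F1)** $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. In particular, $\mu$ has covariance $\preceq I$ (Bakry et al., 2014, Chapter 5).
- **(F2)** $\log\mathbb Ee^{f-\mathbb Ef}\le\operatorname{Lip}(f)^2/2$ (same reference).
- **(F3)** The Wasserstein distance satisfies $\mathsf W_2(\nu,\mu)^2\le2\,\mathrm{KL}(\nu\|\mu)$ (Otto and Villani, 2000; Bobkov et al., 2001).
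- **(F4)** $\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{\|\nabla f\|^2}$ (Bobkov and Götze, 1999).

We also use these general facts.

- **(F5)** For probability measures $\nu,\nu'$, we have $\mathbb E_{\nu'}f\le\mathrm{KL}(\nu'\|\nu)+\log\mathbb E_\nu e^f$ (Donsker–Varadhan).
- **(F6)** A density $e^{-U}$ on a convex set with $\nabla^2U\succeq I$ satisfies (F1) (Brascamp and Lieb, 1976). A density $e^{-U}$ on $\mathbb R^d$ with $\nabla^2U\preceq\tau I$ has covariance $\succeq I/\tau$ (Cramér–Rao). Chewi and Pooladian (2023) apply this pair of bounds to entropic transport.
- **(F7)** A real log-concave variable $Y$ with standard deviation $\sigma$ satisfies $\mathbb Ee^{|Y-\mathbb EY|/(C\sigma)}\le2$, and $\mathbb E|Y-z|\ge\sigma/C$ for all $z$ (Borell, 1974).
- **(F8)** If $\mu$ is log-concave, $\mathrm{KL}(\cdot\|\mu)$ is convex along $\mathsf W_2$ geodesics (McCann, 1997).
- **(F9)** Let $\mu=e^{-V}$ with $V$ smooth and convex on $\mathbb R^d$, and let $\mathcal Ah=\operatorname{Tr}\nabla^2h-\nabla V\cdot\nabla h$. For $h\in C_c^\infty$, we have $\mathbb E[f\mathcal Ah]=-\mathbb E[\nabla f\cdot\nabla h]$ and $\mathbb E\|\nabla^2h\|_F^2\le\mathbb E(\mathcal Ah)^2$. The functions $\mathcal Ah$ are dense among the mean-zero functions of $L^2(\mu)$ (Cordero-Erausquin et al., 2004).

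## B The Hessian of softmax regression

Lemma 8 bounds the moments of $\nu_k$ and $\nu_{jk}$ from above, Lemma 9 bounds the covariance of $\nu_{jk}$ from below, and Lemma 10 gives the spectral gap. We use repeatedly that
$$
\nabla\Phi=\sum_kp_kw_k,\qquad\|\nabla\Phi\|\le R,\qquad0\preceq\nabla^2\Phi=\operatorname{Cov}_{k\sim p(x)}(w_k)\preceq R^2I .
$$
In particular, $-\log p_k$ is convex and $2R$-Lipschitz.

**Lemma 8 (Moments).** *Let $\nu=e^{-\psi}\mu$ be a probability measure, where $\psi$ is $\Lambda$-Lipschitz. Then $\mathrm{KL}(\nu\|\mu)\le\Lambda^2/2$ and $\mathsf W_2(\nu,\mu)\le\Lambda$. For all $v\in\mathbb R^{d+1}$,*
$$
\|\mathbb E_\nu x\|\le\Lambda,\qquad\mathbb E_\nu(v\cdot\tilde x)^2\le(1+\Lambda)^2\|v\|^2,\qquad\mathbb E_\nu\|\tilde x\|^2\le(\sqrt{d+1}+\Lambda)^2 .
$$
*This applies to $\nu_k$ with $\Lambda=2R$ and to $\nu_{jk}$ with $\Lambda=4R$.*

*Proof.* The first two bounds are the log-Sobolev inequality and (F3). The others follow from the triangle inequality in $L^2$ under an optimal coupling, as $\mathbb Ex=0$ and $\mathbb E[\tilde x\tilde x^\top]\preceq I$. ∎

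**Lemma 9 (Confused inputs are spread out).** *Each $\nu_{jk}$ has covariance $\succeq I/\tau$.*

*Proof.* Write $\nu=\nu_{jk}=e^{-\psi}\mu$. The function $\psi$ is convex and $\Lambda$-Lipschitz with $\Lambda=4R$, and $\nabla^2\psi=2\nabla^2\Phi\preceq2R^2I$. Under (a), the claim is (F6) with $U=V+\psi$.

Under (b), let $(X,Y)$ be an optimal coupling of $(\nu,\mu)$. Set $\lambda=1/(1+\Lambda^2)$, and let $\nu'$ be the law of $Z=(1-\lambda)X+\lambda Y$. By (F8), $\mathrm{KL}(\nu'\|\mu)\le\mathrm{KL}(\nu\|\mu)=-\mathbb E\psi(X)$. Hence
$$
\mathrm{KL}(\nu'\|\nu)=\mathrm{KL}(\nu'\|\mu)+\mathbb E\psi(Z)\le\mathbb E[\psi(Z)-\psi(X)]\le\lambda\Lambda\,\mathsf W_2(\nu,\mu)\le1 .
$$
Fix a unit vector $e$. Let $\sigma^2=\operatorname{Var}(e\cdot X)$ and $\phi(x)=|e\cdot(x-\mathbb EX)|$. As $\nu$ is log-concave, (F5) and (F7) give $\mathbb E\phi(Z)\le C\sigma$. Since $\lambda\phi(Y)\le\phi(Z)+\phi(X)$, we get $\lambda\,\mathbb E\phi(Y)\le C\sigma$. Applying (F7) to $e\cdot Y$ gives $\mathbb E\phi(Y)\ge1/(C\sqrt\beta)$. Thus $\sigma^2\ge\lambda^2/(C\beta)$. ∎

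**Lemma 10 (Spectral gap).** *For any vectors $a_1,\dots,a_c$ of the same dimension,*
$$
\operatorname{Var}_q(a)\le\frac\gamma2\sum_{j,k}A_{jk}\|a_j-a_k\|^2 .
$$

*Proof.* By summing over coordinates, we may assume that the $a_k$ are scalars. Let $f(x)=\sum_kp_k(x)a_k$ and $v(x)=\operatorname{Var}_{k\sim p(x)}(a_k)$. Then
$$
\mathbb Ev=\frac12\sum_{j,k}A_{jk}(a_j-a_k)^2,\qquad\operatorname{Var}_q(a)=\mathbb Ev+\operatorname{Var}f .
$$
It remains to show that $\operatorname{Var}f\le(\gamma-1)\mathbb Ev$. We have $\nabla f=\operatorname{Cov}_{k\sim p(x)}(a_k,w_k)$, so by Cauchy–Schwarz
$$
(\nabla f\cdot e)^2\le v\;e^\top\nabla^2\Phi\,e\qquad\text{for all }e\in\mathbb R^d. \tag{6}
$$
Thus $\|\nabla f\|^2\le R^2v$, and (F1) gives the claim with $\gamma=1+R^2$.

For log-concave $\mu$ we use Hörmander's duality method. We may assume that $\mu$ has a smooth positive density. Indeed, for an independent standard Gaussian $z$, the law of $\sqrt{1-\epsilon}\,x+\sqrt\epsilon\,z$ has such a density, is log-concave and satisfies (F1). As $f$ and $v$ are bounded and continuous, we can then let $\epsilon\to0$.

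Take $h\in C_c^\infty$ with $\mathbb E(\mathcal Ah)^2=1$. By (F9), $\mathbb E\|\nabla^2h\|_F^2\le1$. Also $\mathbb E\|\nabla h\|^2=-\mathbb E[(h-\mathbb Eh)\mathcal Ah]\le(\operatorname{Var}h)^{1/2}$, so (F1) gives $\mathbb E\|\nabla h\|^2\le1$. Integrating $\nabla h\cdot\nabla(\nabla\Phi\cdot\nabla h)$ by parts,
$$
\mathbb E[\nabla h^\top\nabla^2\Phi\,\nabla h]=-\mathbb E[(\mathcal Ah)\,\nabla\Phi\cdot\nabla h]-\mathbb E[\nabla\Phi^\top\nabla^2h\,\nabla h]\le2R .
$$
By (6) and Cauchy–Schwarz,
$$
(\mathbb E[f\mathcal Ah])^2=(\mathbb E[\nabla f\cdot\nabla h])^2\le2R\,\mathbb Ev .
$$
By the density statement in (F9), the supremum of the left side over $h$ is $\operatorname{Var}f$. ∎

**Proof of Theorem 2.** Let $\bar\delta=\sum_kq_k\delta_k$. A variance is at most the second moment about any point, so (3) and Lemma 8 give
$$
H[\delta]\le\sum_kq_k\,\mathbb E_{\nu_k}\big((\delta_k-\bar\delta)\cdot\tilde x\big)^2\le K_+\operatorname{Var}_q(\delta). \tag{7}
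$$
For the lower bounds, fix $j$ and $k$. Write $(a',u')=\delta_j-\delta_k$, and let $m$ be the mean of $\nu_{jk}$. By Lemma 9,
$$
E_{jk}:=\mathbb E_{\nu_{jk}}(a'+u'\cdot x)^2\ge(a'+u'\cdot m)^2+\|u'\|^2/\tau .
$$
Hence $\|u'\|^2\le\tau E_{jk}$. Since $|a'|\le|a'+u'\cdot m|+4R\|u'\|$, Cauchy–Schwarz also gives $a'^2\le(1+16R^2\tau)E_{jk}$. Therefore
$$
\|u_j-u_k\|^2\le\tau E_{jk},\qquad\|\delta_j-\delta_k\|^2\le(2+16R^2)\tau E_{jk}.
$$
Applying Lemma 10 to $u$ and to $\delta$, and using (3), proves both lower bounds.

For sharpness, take $c=2$, $b=0$, $w_1=-w_2=Re_1$, and the direction $a=0$, $u_1=-u_2=e_1$. Then $\operatorname{Var}_q(u)=1$. The standard Gaussian density is below $0.4$, so
$$
H[\delta]=\mathbb E\frac{x_1^2}{\cosh^2(Rx_1)}\le\frac{0.4}{R^3}\int_{\mathbb R}\frac{z^2\,dz}{\cosh^2z}\le\frac1{R^3}.\qquad∎
$$

**Proof of Corollary 3.** Let $Q=\operatorname{Diag}(q)-qq^\top$ and $P=\operatorname{Diag}(q_k^{-\alpha})$. The matrix $P^{1/2}QP^{1/2}$ is positive semidefinite of rank $c-1$. It equals $\operatorname{Diag}(q_k^{1-\alpha})$ minus a positive semidefinite matrix of rank one. By interlacing, its $k$th eigenvalue lies in $[q_{k+1}^{1-\alpha},q_k^{1-\alpha}]$ for $k<c$.

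With $\alpha=0$, Theorem 2 and the min-max principle give part 1. In part 3 we have $q=\pi$ by (1), so the condition number of $P^{1/2}QP^{1/2}$ lies between $((c-1)/2)^{1-\alpha}$ and $c^{1-\alpha}$. Passing to the Hessian changes it by a factor of at most $K$.

For part 2, let $z_k=\delta_k\cdot\tilde x$, so that $H_{\rm diag}[\delta]=\sum_k\mathbb E[p_k(1-p_k)z_k^2]$. Using $(z_j-z_k)^2\le2z_j^2+2z_k^2$ for $j\ne k$ in (3) gives $H[\delta]\le2H_{\rm diag}[\delta]$. If $\bar\delta=0$, the second inequality of (7) gives $H_{\rm diag}[\delta]\le K_+\operatorname{Var}_q(\delta)\le KH[\delta]$. ∎

**Proof of Proposition 4.** Write $q_{\min}=\min_kq_k$. The Hessian $H_x$ of one sample satisfies
$$
H_x[\delta]\le\|\tilde x\|^2\max_k\|\delta_k-\bar\delta\|^2\le\frac{K_-\|\tilde x\|^2}{q_{\min}}H[\delta].
$$
The hypothesis implies $n\ge K_-/q_{\min}$ and $n\ge c(d+1)$. By (F2), $\mathbb P(\|\tilde x\|^2>z)\le e^{-z/8}$ for $z\ge4(d+1)$. We can thus choose $1\le M\le C(d+\log\frac n\epsilon)$ such that $\mathbb E[\|\tilde x\|^2\mathbf 1\{\|\tilde x\|^2>M\}]\le\epsilon/(2n)$.

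With probability at least $1-\epsilon/2$, all samples satisfy $\|\tilde x\|^2\le M$. On the range of $H$, the matrices $H^{-1/2}H_xH^{-1/2}\mathbf 1\{\|\tilde x\|^2\le M\}$ have norm at most $K_-M/q_{\min}$ and mean between $\frac34I$ and $I$. By the matrix Chernoff bound (Tropp, 2012), their average lies between $\frac12I$ and $2I$ except with probability
$$
2c(d+1)\exp\Big(-\frac{nq_{\min}}{CK_-M}\Big)\le\frac\epsilon2.\qquad∎
$$

**Proof of Proposition 5.** Let $M=3(\ell+1)$. Take one class for each matrix in $\{\pm1\}^{d\times M}$, with zero bias and with the vector of row sums as its weight. Then $\|w_k\|\le M\sqrt d$ and $\Phi(x)=M\sum_i\log(2\cosh x_i)$. As $\cosh^2(1)<3$, we have $\nabla^2\Phi\succeq(\ell+1)I$ on the cube. By (F6), each $\nu_k$ satisfies (F1).

Let $\mathcal Ta=\sum_ka_kp_k$, which maps mean-zero elements of $L^2(q)$ to mean-zero elements of $L^2(\mu)$. Its adjoint is $(\mathcal T^*f)_k=\mathbb E_{\nu_k}f$. For smooth $f$ with mean zero,
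$$
(1-\|\mathcal T\|^2)\operatorname{Var}f\le\|f\|^2-\|\mathcal T^*f\|^2=\sum_kq_k\operatorname{Var}_{\nu_k}f\le\mathbb E\|\nabla f\|^2 .
$$
Hence $1-\|\mathcal T\|^2\le1/C_P$. Take $\delta=(a,0)$, where $a$ is a unit top singular vector of $\mathcal T$. Then $\operatorname{Var}_q(\delta)=1$ and $H[\delta]=1-\|\mathcal T\|^2$. ∎

## C Rescaling by the class frequencies

The loss is $\mathcal L=\mathbb E\Phi-\sum_k\pi_k(b_k+w_k\cdot\bar x^k)$, and $\mathbb E\Phi\ge\max_kb_k$. Once we fix $b_1=0$, it is coercive in the biases, uniformly over bounded sets of weights. A minimizer $\theta^*$ therefore exists, and its predicted frequencies equal $\pi$.

**Notation.** Fix $\theta$ with $W\in\mathcal W$. Let $\Delta=\mathcal L(\theta)-\mathcal L(\theta^*)$ and $\delta^*=(a^*,u^*)=\theta^*-\theta$. Define
$$
D=\mathrm{KL}(\pi\|q),\qquad G(u)=\sum_k\pi_k\,u_k\cdot(\bar x^k-m_k).
$$
For any direction $\delta=(a,u)$,
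$$
\mathcal L(\theta+\delta)-\mathcal L(\theta)=\mathbb E\log\sum_kp_ke^{a_k+u_k\cdot x}-\sum_k\pi_k(a_k+u_k\cdot\bar x^k). \tag{8}
$$

**Lemma 11 (One step).** *If $W+u\in\mathcal W$, then*
$$
\log\mathbb E_{\nu_k}e^{u_k\cdot x}\le u_k\cdot m_k+\tfrac s2\|u_k\|^2. \tag{9}
$$
*Moving the weights by $u$ and the biases as in (4) decreases the loss by at least $D+G(u)-\frac s2\|u\|_\pi^2$.*

*Proof.* For $\lambda\in[0,1]$, the second derivative of $\lambda\mapsto\log\mathbb E_{\nu_k}e^{\lambda u_k\cdot x}$ is the variance of $u_k\cdot x$ under the law proportional to $e^{\lambda u_k\cdot x}p_k\mu$. As $\|u_k\|\le2R$, Lemma 8 with $\Lambda=4R$ bounds this variance by $S\|u_k\|^2$. If $\nabla^2V\succeq I$, (F6) bounds it by $\|u_k\|^2$. This proves (9).

For the bias step $a_k$ in (4), inequality (9) gives $q_k\mathbb E_{\nu_k}e^{a_k+u_k\cdot x}\le\pi_k$. By Jensen's inequality, the first term of (8) is at most $\log\sum_k\pi_k=0$. The sum subtracted in (8) equals $D+G(u)-\frac s2\|u\|_\pi^2$. ∎

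**Lemma 12 (Growth).** *We have $D\le\Delta$ and $\|u^*\|_\pi^2\le2\kappa\Delta$.*

*Proof.* The first claim is Lemma 11 with $u=0$. For the second, let $F(W)=\min_b\mathcal L(b,W)$. With $b_1=0$, the Hessian in the other biases is positive definite. The minimizing bias is thus smooth in $W$ by the implicit function theorem, and it satisfies $q=\pi$.

The Hessian of $F$ is the Schur complement $u\mapsto\min_aH[(a,u)]$. On $\mathcal W$, it is at least $\operatorname{Var}_\pi(u)/\kappa$ by Theorem 2. Differences of points of $\mathcal W$ satisfy $\operatorname{Var}_\pi(u)=\|u\|_\pi^2$, so $F$ is $1/\kappa$-strongly convex on $\mathcal W$. Hence $\Delta\ge F(W)-F(W^*)\ge\|u^*\|_\pi^2/(2\kappa)$. ∎

**Lemma 13 (The two gains cover the error).** *We have $\Delta/2\le25\kappa D+G(u^*)$.*

*Proof.* Let $\Phi^*$ and $p^*$ be the functions associated with $\theta^*$, and let $f=\Phi^*-\Phi$. By Jensen's inequality,
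$$
\pi_k=\mathbb Ep_k^*=q_k\,\mathbb E_{\nu_k}e^{a_k^*+u_k^*\cdot x-f}\ge q_k\exp\big(a_k^*+u_k^*\cdot m_k-\mathbb E_{\nu_k}f\big).
$$
This bounds $a_k^*$ from above. Substituting in $\Delta=\sum_k\pi_k(a_k^*+u_k^*\cdot\bar x^k)-\mathbb Ef$ gives
$$
\Delta\le D+G(u^*)+\mathbb E_{\mu'}f-\mathbb Ef,\qquad\text{where }\mu'=\sum_k\pi_k\nu_k. \tag{10}
$$
Since $\mu=\sum_kq_k\nu_k$, the data processing inequality gives $\mathrm{KL}(\mu'\|\mu)\le D$.

We next bound $\nabla f$. We have $\|\nabla f\|\le2R$ and
$$
\nabla f=\sum_kp_k^*u_k^*+\sum_k(p_k^*-p_k)w_k .
$$
By optimality of $\theta^*$,
$$
\mathbb E\,\mathrm{KL}(p^*(x)\|p(x))=\Delta-\langle\nabla\mathcal L(\theta^*),\theta-\theta^*\rangle\le\Delta .
$$
Jensen's and Pinsker's inequalities, Lemma 12 and $\kappa\ge2R^2$ then give
$$
\mathbb E\|\nabla f\|^2\le2\|u^*\|_\pi^2+4R^2\Delta\le6\kappa\Delta .
$$
Take $\lambda=1/(24\kappa)$, so that $\lambda\|\nabla f\|\le1$. By (F5), (F4) and $e^z\le1+2z$ on $[0,1]$,
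$$
\mathbb E_{\mu'}f-\mathbb Ef\le\frac{D+2\lambda^2\,\mathbb E\|\nabla f\|^2}{\lambda}\le24\kappa D+\frac\Delta2 .
$$
Substituting in (10) proves the claim. ∎

**Proof of Theorem 6.** The projection in (4) maximizes $G(u)-\frac s2\|u\|_\pi^2$ subject to $W+u\in\mathcal W$. Compare it with the feasible choice $u=\lambda u^*$, where $\lambda=1/(25s\kappa)$. By Lemmas 11 to 13, the loss decreases by at least
$$
D+\lambda\Big(\frac\Delta2-25\kappa D\Big)-s\kappa\lambda^2\Delta\ \ge\ \lambda\Big(\frac12-\frac1{25}\Big)\Delta\ \ge\ \frac{\Delta}{55s\kappa}.
$$
The bound on the weights is Lemma 12. ∎

## D Normalized updates and minibatches

We first check that $\Theta$ contains a minimizer. The function $\log p_k$ is $2R$-Lipschitz with mean $b_k-\mathbb E\Phi$. By Jensen's inequality and (F2),
$$
0\le\log q_k-b_k+\mathbb E\Phi\le2R^2 .
$$
At a minimizer $q=\pi$, so the numbers $b_k-\log\pi_k$ lie in an interval of length $2R^2$. A common shift of the biases then places $\theta^*$ in $\Theta$.

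Fix $\theta\in\Theta$ and keep the notation of Appendix C. Let $g=\nabla\mathcal L(\theta)$ and $\omega_k=|q_k-\pi_k|+\pi_k$, and write $\|\delta\|_\omega^2=\sum_k\omega_k\|\delta_k\|^2$. Note that
$$
\max(q_k,\pi_k)\le\omega_k\le\max(q_k,2\pi_k)\le2\pi_k+2(\sqrt{q_k}-\sqrt{\pi_k})^2. \tag{11}
$$

**Lemma 14 (Growth in the adaptive norm).** *We have $\|\delta^*\|_\omega^2\le\Gamma\Delta$, where $\Gamma=C(1+R)^4\kappa$.*

*Proof.* Both points lie in $\Theta$. Thus $|a_k^*|\le4R^2$, $\|u_k^*\|\le2R$, $\|\delta_k^*\|\le4(1+R)^2$ and $\sum_k\pi_k\delta_k^*=0$. Along the segment $\theta^*-\lambda\delta^*$, for $\lambda\in[0,1]$, Lemma 8 gives
$$
\Big|\frac{dq_k}{d\lambda}\Big|=\Big|\sum_jA_{jk}\,\mathbb E_{\nu_{jk}}\big[(\delta_k^*-\delta_j^*)\cdot\tilde x\big]\Big|\le24R^2q_k ,
$$
where all quantities are evaluated on the segment. The predicted frequencies there are at least $\pi_ke^{-24R^2\lambda}$. By optimality of $\theta^*$, Taylor's formula and Theorem 2,
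$$
\Delta\ge\frac{\|\delta^*\|_\pi^2}{K_-}\int_0^1(1-\lambda)e^{-24R^2\lambda}\,d\lambda\ge\frac{\|\delta^*\|_\pi^2}{72(1+R)^2K_-}.
$$
Finally, $\sum_k(\sqrt{q_k}-\sqrt{\pi_k})^2\le D\le\Delta$. So (11) gives $\|\delta^*\|_\omega^2\le2\|\delta^*\|_\pi^2+32(1+R)^4\Delta$. ∎

**Proof of Theorem 7.** Call $\delta$ feasible if $\theta+\delta\in\Theta$ and $\max_k\|\delta_k\|\le r$. The step of the algorithm minimizes
$$
J(\delta)=\langle\hat g,\delta\rangle+8S\|\delta\|_{\hat\omega}^2
$$
over feasible $\delta$.

*Upper bound on the loss.* Let $\delta$ be feasible, and set $z_k=\delta_k\cdot\tilde x$ and $\epsilon_k=\sqrt S\|\delta_k\|\le1/2$. Lemma 8 gives $|\mathbb E_{\nu_k}z_k|\le\epsilon_k$. By (9) and $e^z\le1+z+z^2$ for $|z|\le1$,
$$
\mathbb E_{\nu_k}[e^{z_k}-1-z_k]\le\tfrac12\epsilon_k^2+\big(\epsilon_k+\tfrac12\epsilon_k^2\big)^2\le3\epsilon_k^2 .
$$
Using $\log z\le z-1$ in (8), and $q_k\le\omega_k$, we obtain
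$$
\mathcal L(\theta+\delta)-\mathcal L(\theta)\le\langle g,\delta\rangle+3S\|\delta\|_\omega^2. \tag{12}
$$

*Effect of the noise.* Let $\xi=\hat g-g$ and $N=\sum_k\|\xi_k\|^2/\omega_k$. We have
$$
|\hat\omega_k-\omega_k|\le\|\xi_k\|\le\frac{\omega_k}2+\frac{\|\xi_k\|^2}{2\omega_k},\qquad|\langle\xi,\delta\rangle|\le S\|\delta\|_\omega^2+N .
$$
Since $4Sr^2=1$, every feasible $\delta$ satisfies
$$
\langle g,\delta\rangle+3S\|\delta\|_\omega^2-2N\ \le\ J(\delta)\ \le\ \langle g,\delta\rangle+13S\|\delta\|_\omega^2+2N. \tag{13}
$$

*Contraction.* Let $\lambda=1/(26S\Gamma)$. The direction $\lambda\delta^*$ is feasible, as $4(1+R)^2\lambda\le r$. By convexity, $\langle g,\delta^*\rangle\le-\Delta$. Combining (12), (13) and Lemma 14, the next iterate satisfies
$$
\mathcal L(\theta^+)-\mathcal L(\theta)\le J(\lambda\delta^*)+2N\le-\lambda\Delta+13S\lambda^2\Gamma\Delta+4N=-\frac\Delta T+4N, \tag{14}
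$$
where $T=2/\lambda\le C(1+R)^6\kappa$.

*Size of the noise.* Since $(p_k-\mathbf 1\{y=k\})^2\le p_k+\mathbf 1\{y=k\}$, (11) gives
$$
\mathbb E[N\mid\theta]\le\frac1B\sum_k\Big(\mathbb E_{\nu_k}\|\tilde x\|^2+\mathbb E\big[\|\tilde x\|^2\mid y=k\big]\Big).
$$
The first term is at most $(\sqrt{d+1}+2R)^2$ by Lemma 8. The law of $x$ given $y=k$ has density at most $1/\pi_k$ with respect to $\mu$. By (F3), the second term is therefore at most $(\sqrt{d+1}+\sqrt{2\log(1/\pi_k)})^2$. Taking expectations in (14) and summing the geometric series proves the theorem. With exact gradients, $N=0$. ∎
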